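# Sharp Coupling Thresholds for Adaptation of Parameters on Strongly Connected Directed Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Heterogeneous agents can agree on their internal parameters without exchanging them, by feeding the diffusive coupling signal into a gradient adaptation law. For scalar agents on an undirected graph, Shim, Lee, and Anderson proved that strong coupling achieves this while the mean parameter moves by at most a prescribed $\delta$. We determine how strong the coupling must be for this law on every strongly connected directed graph. Suppose that the blended dynamics is contractive, and persistently exciting at level $c_1$, for all parameters within $\delta$ of the initial mean. For small $\delta$ and $c_1$, the worst-case threshold over a normalized class of regressors is, up to graph-dependent constants,
$$\delta^{-1}\max\{1,\delta^2/c_1\}^{\gamma}.$$
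Here $\gamma=(m-1)/(2m-1)$ if the Laplacian has real eigenvalues and its largest Jordan block has size $m$, and $\gamma=1/2$ otherwise. The lower bound comes from an explicit regressor with two parameters and holds for every adaptation gain. In particular, graphs with identical eigenvalues can have thresholds of different orders.

## I. Introduction

Strong diffusive coupling makes a group of different agents behave approximately like a single agent whose vector field is the group average, the *blended dynamics* [2], [3]. The agreement becomes exact if the agents also adapt their vector fields to one another. Consider
$$
\dot x_i=\psi(x_i,t)\theta_i+u_i,\qquad \dot\theta_i=g\,\psi^T(x_i,t)\,u_i,\qquad u_i=k\sum_{l=1}^N a_{il}(x_l-x_i), \tag{1}
$$
for $i=1,\dots,N$, where $N\ge2$, $x_i\in\mathbb R$, $\theta_i\in\mathbb R^p$, and $a_{il}\ge0$. No parameter is transmitted in (1).

Shim, Lee, and Anderson [1] studied (1) on undirected graphs, under contraction and persistent excitation. For large $k$ and $g=1/\sqrt k$, they showed that states and parameters reach consensus, and that the mean parameter stays within $\delta$ of its initial value. The last property makes the common vector field representative of the original group. They describe undirectedness as a convenience, and their reduced model for the parameters does not involve the Laplacian at all.

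We ask how far the requirements on the gains can be lowered, and find that the answer depends on the Jordan structure of the Laplacian. On an undirected graph, $k$ of order $1/\delta$ suffices however weak the excitation is. On a strongly connected graph whose Laplacian is not diagonalizable over $\mathbb R$, the worst-case threshold diverges like $c_1^{-\gamma}$ as the excitation level $c_1$ tends to zero, with
$$\gamma\in\{1/3,\ 2/5,\ 3/7,\ \dots\}\cup\{1/2\}.$$
We prove matching lower and upper bounds, jointly in $\delta$ and $c_1$, assuming contraction and excitation on the ball in which the mean parameter may move.

The law in (1) appears in Wang and Slotine [4], whose Lyapunov function for undirected graphs underlies part of our upper bound. Imran et al. [5] explain why such functions fail for asymmetric Laplacians, and propose a different law. Slow adaptation is known to become unstable when the excitation lies at frequencies where positive realness fails [6], [7]. This classical mechanism is behind the case of nonreal eigenvalues.

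The case of real eigenvalues is our main contribution. There the linearized disagreement dynamics of our example is exponentially stable for *all* $k,g>0$, so a stability criterion does not detect any threshold. The threshold arises because a Jordan block amplifies the disagreement temporarily, and a quadratic term converts the transient into a permanent shift of the mean. That nonnormal transients and a quadratic nonlinearity can together produce a power-law threshold is an idea from hydrodynamic stability [8].

Throughout, $\|\cdot\|$ is the Euclidean norm or its induced norm, $1_N$ is the vector of ones, and $\mathrm j=\sqrt{-1}$.

## II. Main Result

Let $\mathcal G$ be the directed graph with weights $a_{il}$ and let $\mathcal L$ be its Laplacian, so that $u=-k\mathcal Lx$.

**Assumption 1.** The graph $\mathcal G$ has a rooted spanning tree.

Then zero is a simple eigenvalue of $\mathcal L$, and the other eigenvalues have positive real parts. There is a unique $\pi\ge0$ with $\pi^T\mathcal L=0$ and $\pi^T1_N=1$, and its entries are positive if $\mathcal G$ is strongly connected. Put
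$$\chi_{\mathsf o}=\pi^Tx,\qquad \vartheta_{\mathsf o}=\sum_i\pi_i\theta_i,\qquad Q=I-1_N\pi^T .$$
The blended dynamics is $\dot s=\psi(s,t)\vartheta_{\mathsf o}(t)$ with $s(0)=\chi_{\mathsf o}(0)$. The next three assumptions are those of [1].

**Assumption 2.** The regressor $\psi:\mathbb R\times\mathbb R\to\mathbb R^{1\times p}$ is $C^1$, and the norms of $\psi$, $\partial\psi/\partial s$, and $\partial\psi/\partial t$ at $(s,t)$ are at most $\rho(|s|)$ for a continuous function $\rho$.

**Assumption 3.** There are a compact set $\Theta\subset\mathbb R^p$ and $c>0$ such that $\frac{\partial\psi}{\partial s}(s,t)\,\theta^*\le-c$ for all $s$, $t$, and $\theta^*\in\Theta$.

**Assumption 4.** There are $\tau,M_x>0$ and $c_1\in(0,1]$ such that, for each $\theta^*\in\Theta$, some solution of $\dot{\hat s}=\psi(\hat s,t)\theta^*$ with $|\hat s(0)|\le M_x$ satisfies
$$\int_t^{t+\tau}\psi^T(\hat s(t'),t')\,\psi(\hat s(t'),t')\,dt'\ge c_1I_p,\qquad\forall t\ge0.$$

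Let $\mathcal M_\delta$ be the set of initial conditions such that $|x_i(0)|\le M_x$, $\|\theta_i(0)\|\le M_\theta$, and the closed ball of radius $\delta$ about $\vartheta_{\mathsf o}(0)$ lies in $\Theta$. In [1], only the center of this ball has to lie in $\Theta$. Our requirement keeps the excitation level at $c_1$ wherever the mean is allowed to go. It strengthens the lower bound, and it is an additional hypothesis in the upper bound.

Following [1, Theorem 1], we ask for three properties:

(i) $|x_i(t)-s(t)|\le\delta$ for all $i$ and $t\ge1/\sqrt k$;

(ii) $\|\vartheta_{\mathsf o}(t)-\vartheta_{\mathsf o}(0)\|\le\delta$ for all $t\ge0$;

(iii) $x_i-s$ and $\theta_i-\vartheta_{\mathsf o}$ tend to zero exponentially, and each $\theta_i$ has a limit.

If all eigenvalues of $\mathcal L$ are real, let $m$ be the size of its largest Jordan block. Otherwise let $m=\infty$. Define
$$
\gamma=\frac{m-1}{2m-1},\qquad K=\frac1\delta\max\Big\{1,\frac{\delta^2}{c_1}\Big\}^{\gamma},
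$$
with $\gamma=1/2$ for $m=\infty$. Undirected graphs have $m=1$.

The lower bound uses the regressors
$$
\psi_\nu(x,t)=\Big[\ \frac{\cos\nu t}{\nu}-x,\quad \frac{\sin\nu t}{\nu}\ \Big],\qquad\nu\ge10, \tag{2}
$$
and the fixed data
$$
p=2,\quad\rho(r)=r+1,\quad\Theta=\{\theta^*:\|\theta^*-[1,0]^T\|\le\tfrac12\},\quad c=\tfrac12,\quad\tau=M_x=1,\quad M_\theta=2. \tag{3}
$$

**Theorem 1.** *Let $\mathcal G$ be strongly connected. There is $C_0\ge10$, depending only on $\mathcal L$, such that the following hold for $0<\delta\le1/C_0$ and $0<c_1\le1/400$.*

*(a) If $C_0\le k\le K/C_0$, then there is $\nu$ such that $\psi_\nu$ satisfies Assumptions 2–4 with the data (3) and the level $c_1$, and, for every $g>0$, some solution starting in $\mathcal M_\delta$ violates (ii).*

*(b) If $g\ge C_0\delta$, then for every $\nu\ge10$ and $k\ge1$, some solution with regressor $\psi_\nu$ starting in $\mathcal M_\delta$ violates (ii).*

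Both restrictions are of the right order.

**Theorem 2.** *Suppose that Assumptions 1–4 hold. There is $C_1$, depending only on $\mathcal L,\rho,\Theta,c,\tau,M_x,M_\theta$, such that, if $0<\delta\le1$,*
$$k\ge C_1K,\qquad\text{and}\qquad0<g\le\delta/C_1,$$
*then every solution starting in $\mathcal M_\delta$ satisfies (i)–(iii). The rate in (iii) is at least $g\,c_1\min\{1,k^2c_1\}/C_1$. If $m=1$, then (i), (ii), and $x_i-s\to0$ hold without Assumption 4.*

To combine the theorems, fix a strongly connected graph and the data (3). Let $k^*$ be the infimum of those $k_0\ge1$ such that, for every $k\ge k_0$ and every regressor satisfying Assumptions 2–4, some $g>0$ yields (i)–(iii) on $\mathcal M_\delta$. Then
$$K/C_0\le k^*\le C_1K\qquad\text{for }\delta\le C_0^{-2}\text{ and }c_1\le1/400.$$
Thus $k^*$ stays bounded as $c_1\to0$ if and only if $\mathcal L$ is diagonalizable over $\mathbb R$. Theorem 1(b) also shows that the choice $g=1/\sqrt k$ forces $k\ge(C_0\delta)^{-2}$, even on undirected graphs, where $k$ of order $1/\delta$ suffices if $g$ is tuned separately.

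Before the proofs, we explain informally where $\gamma$ comes from. The reduced model $\dot\theta_i\approx-g\psi^T\psi(\theta_i-\vartheta_{\mathsf o})$ of [1] presumes that the coupling is faster than the regressor. But the assumptions admit an oscillation of amplitude $1/\nu$ and frequency $\nu$, for $\nu$ up to order $c_1^{-1/2}$. If $\epsilon=k/\nu$ is small, the states integrate this oscillation and lag it by a quarter period. Regard each $\theta_i\in\mathbb R^2$ as a complex number $W_i$. In a slow time $\sigma$, the parameters then obey
$$\frac{dW}{d\sigma}\approx-\frac{\mathrm j}2\mathcal LW-\frac\epsilon2\mathcal L^2W,$$
a weakly damped Schrödinger equation on the graph. A Jordan block of size $m$ amplifies the disagreement by $\epsilon^{1-m}$ before the damping acts. The mean moves by the square of this factor divided by $k$. Hence (ii) requires $(\nu/k)^{2m-2}\lesssim\delta k$, which is $k\gtrsim K$.

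## III. Proof of Theorem 1

In this section $\mathcal G$ is strongly connected. The letter $C$ and the symbol $O(\cdot)$ refer to positive constants that depend only on $\mathcal L$ and may change between occurrences.

### A. Analytical Framework

The regressor (2) clearly satisfies Assumptions 2 and 3 with the data (3). For $\theta^*\in\Theta$, the periodic solution $\hat s$ has amplitude at most $\|\theta^*\|/\nu^2\le3/(2\nu^2)$. For a unit vector $a\in\mathbb R^2$, the $L^2$ norm of $\psi_\nu(\hat s(t),t)a$ over an interval of length one is therefore at least
$$\frac1\nu\sqrt{\frac12-\frac1{2\nu}}-\frac3{2\nu^2}\ge\frac1{2\nu}.$$
So Assumption 4 holds at level $c_1$ whenever
$$10\le\nu\le1/(2\sqrt{c_1}). \tag{4}$$

Write $\theta_i=[\alpha_i,\beta_i]^T$, $\alpha_{\mathsf o}=\pi^T\alpha$, and $\Pi=\operatorname{diag}(\pi)$. From $\pi^T\mathcal L=0$ and strong connectedness,
$$
\dot\alpha_{\mathsf o}=gk\,x^T\Pi\mathcal Lx,\qquad x^T\Pi\mathcal Lx=\frac12\sum_{i,l}\pi_ia_{il}(x_i-x_l)^2\ge\frac{\|Qx\|^2}C. \tag{5}
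$$
Thus every disagreement of the states increases $\alpha_{\mathsf o}$.

Let $D=D(\nu,k,g)$ be the supremum of $\|\vartheta_{\mathsf o}(t)-\vartheta_{\mathsf o}(0)\|$ over the solutions starting in $\mathcal M_{1/2}$ and over their intervals of existence. Since $\mathcal M_{1/2}\subset\mathcal M_\delta$, it suffices to show that $D>\delta$.

**Lemma 3.** *If $\nu\ge10$ and $k\ge1$, then $D\ge\min\{g,1\}/C$.*

*Proof.* Take $x(0)=[1,0,\dots,0]^T$ and $\theta_i(0)=[1,0]^T$. On a fixed ball about this initial condition, $\|Qx\|\ge1/C$ and the right-hand side of (1) has norm at most $Ck\max\{1,g\}$. The solution stays in the ball for a time at least $1/(Ck\max\{1,g\})$. Integrate (5) over this time. ∎

**Lemma 4.** *If $\nu=10$ and $k\ge C$, then $D\ge1/(Ck)$ for every $g>0$.*

The proof of Lemma 4 uses estimates from Section IV, which is independent of this section, and is given in the Appendix.

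### B. Growth of the Averaged System

Define $G=-\frac12\mathcal L(\epsilon\mathcal L-\mathrm jI)^{-1}$.

**Lemma 5.** *Let $m>1$. There are $\epsilon_0\in(0,1/2]$ with $\epsilon_0\|\mathcal L\|\le1/4$ and a unit vector $W^0\in\mathbb C^N$ with $\pi^TW^0=0$ such that*
$$\|e^{G\sigma}\|\le CF(\sigma),\qquad\|e^{G\sigma}W^0\|\ge F(\sigma)/C \tag{6}$$
*in the following ranges.*

- *If $m<\infty$: for $0<\epsilon\le\epsilon_0$ and $0\le\sigma\le1/\epsilon$, with $F(\sigma)=(1+\sigma)^{m-1}$.*
- *If $m=\infty$: for $\epsilon=\epsilon_0$ and $\sigma\ge0$, with $F(\sigma)=(1+\sigma)^ne^{h\sigma}$ for some $n\ge0$ and $h>0$.*

*Proof.* We have $G=f(\mathcal L)$ with $f(\lambda)=-\lambda/(2(\epsilon\lambda-\mathrm j))$, and
$$\operatorname{Re}f(\lambda)=\frac{\operatorname{Im}\lambda-\epsilon|\lambda|^2}{2|\epsilon\lambda-\mathrm j|^2},\qquad f'(\lambda)=\frac{\mathrm j}{2(\epsilon\lambda-\mathrm j)^2}.$$

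Let $m<\infty$. On a Jordan block of $\mathcal L$ with eigenvalue $\lambda$, the matrix $e^{G\sigma}$ is $e^{f(\lambda)\sigma}$ times a matrix polynomial in $\sigma$. The polynomial has degree at most $m-1$, and its coefficients are bounded uniformly in $\epsilon$. Also $1/C\le|e^{f(\lambda)\sigma}|\le1$ for $\sigma\le1/\epsilon$. This gives the first inequality.

Take for $W^0$ the generator of a Jordan chain of length $m$. Its eigenvalue is nonzero, so $\pi^TW^0=0$. In the basis of this chain, the polynomial applied to $W^0$ has one coordinate equal to $1$ and another with leading term $(f'(\lambda)\sigma)^{m-1}/(m-1)!$. Since $|f'(\lambda)|\ge1/C$, the second inequality follows.

Let $m=\infty$. Some eigenvalue of $\mathcal L$ has positive imaginary part, so we can fix $\epsilon_0$ for which the spectral abscissa $h$ of $G$ is positive. Let $n+1$ be the greatest length of a Jordan chain of $G$ at an eigenvalue with real part $h$, and let $W^0$ generate such a chain. Then (6) holds, and $\pi^TG=0$ gives $\pi^TW^0=0$. ∎

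### C. From Transient Growth to Permanent Drift

**Lemma 6.** *There is $b\in(0,1]$, depending only on $\mathcal L$, such that the following hold for $k\ge C$, $0<g\le1$, and $\nu=k/\epsilon$.*

- *If $1<m<\infty$, $\epsilon\le\epsilon_0$, and $\epsilon^{2-2m}\le bk$, then $D\ge\epsilon^{2-2m}/(Ck)$.*
- *If $m=\infty$ and $\epsilon=\epsilon_0$, then $D\ge1/C$.*

*Proof.* The constants in the estimates below do not depend on $b$. We first take $b$ small and then $k$ large.

If $m<\infty$, let $\sigma_*=1/\epsilon-1$. If $m=\infty$, define $\sigma_*$ by $F(\sigma_*)^2=bk$. In both cases $\sigma_*\ge1$, and $d:=F(\sigma_*)^2/k$ satisfies
$$
\frac1k\le d\le b,\qquad\frac dC\le\frac1\nu\int_0^{\sigma_*}F^2\,d\sigma\le Cd. \tag{7}
$$
It suffices to prove that $D\ge d/C$.

*Step 1: Scaling.* Put
$$W=\alpha+\mathrm j\beta,\quad\zeta=\nu^2x,\quad\mu=gk\nu^{-4}\le\nu^{-3},\quad\sigma=\mu\nu t,\quad E=e^{\mathrm j\nu t}=e^{\mathrm j\sigma/\mu}.$$
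With a prime for $d/d\sigma$ and a bar for conjugation, (1) becomes exactly
$$
\mu\zeta'=-B\zeta+\operatorname{Re}(\bar EW),\qquad W'=-E\mathcal L\zeta+\nu^{-1}\operatorname{diag}(\zeta)\mathcal L\zeta, \tag{8}
$$
where $B=\epsilon\mathcal L+\nu^{-1}\operatorname{diag}(\alpha)$. Define $Z=(B-\mathrm jI)^{-1}W$ and $\xi=\zeta-\operatorname{Re}(\bar EZ)$. Since $B$ is real,
$$\mu\xi'=-B\xi-\mu\operatorname{Re}(\bar EZ'). \tag{9}$$

Choose $W(0)=1_N+W^0$ and $\xi(0)=0$. Then $x(0)=O(\nu^{-2})$, and the initial condition lies in $\mathcal M_{1/2}$. By (6), there is a constant $C_W$ with $\|e^{G\sigma}W(0)\|\le C_WF(\sigma)$. Consider the largest initial subinterval of $[0,\sigma_*]$ on which
$$\|W\|\le2C_WF,\qquad\|\xi\|\le1. \tag{10}$$
There $1\le F\le\sqrt{bk}$ and $k\le\nu$, so $\|B\|\le1/2$ for large $k$. From (8) and the definition of $Z$,
$$
\|Z\|+\|\zeta\|+\|W'\|+\|Z'\|\le CF,\qquad Z=(\epsilon\mathcal L-\mathrm jI)^{-1}W+O(F^2/\nu). \tag{11}
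$$

*Step 2: The fast variable.* Individual $\alpha_i$ may be large and negative, but $\alpha_{\mathsf o}\ge1$ by (5). Write $\xi=\xi_{\mathsf o}1_N+Q\xi$ with $\xi_{\mathsf o}=\pi^T\xi$. The inequality in (5) gives
$$
\begin{aligned}
\nu\,\xi^T\Pi B\xi&\ge\frac kC\|Q\xi\|^2+\xi_{\mathsf o}^2-2\|\alpha\|\,|\xi_{\mathsf o}|\,\|Q\xi\|-\|\alpha\|\,\|Q\xi\|^2\\
&\ge\frac12\xi_{\mathsf o}^2+\Big(\frac kC-Cbk\Big)\|Q\xi\|^2\ \ge\ \frac12\,\xi^T\Pi\xi .
\end{aligned}
$$
Apply this to (9). Since $\xi(0)=0$ and $F$ is nondecreasing,
$$\|\xi\|\le C\mu\nu F\le CF/\nu^2<1. \tag{12}$$

*Step 3: The slow variable.* Substitute $\zeta=\frac12(\bar EZ+E\bar Z)+\xi$ in (8). By (11) and (12),
$$W'=GW-\tfrac12E^2\mathcal L\bar Z+O(F^2/\nu).$$
The variable $Y=W+\frac{\mu}{4\mathrm j}E^2\mathcal L\bar Z$ therefore satisfies $Y-W=O(\mu F)$ and $Y'=GY+O(F^2/\nu)$. Variation of constants, (6), and (7) yield
$$
\|W(\sigma)-e^{G\sigma}W(0)\|\le CF(\sigma)\Big(\mu+\frac1\nu\int_0^\sigma F^2\Big)\le Cb\,F(\sigma). \tag{13}
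$$
For small $b$, both inequalities in (10) are thus strict. Hence the solution exists, and (10)–(13) hold, on all of $[0,\sigma_*]$.

*Step 4: The drift.* Since $Q$ commutes with $\mathcal L$, we have $Qe^{G\sigma}W(0)=e^{G\sigma}W^0$. So (6) and (13) give $\|QW\|\ge F/C$ for small $b$, and then (11) gives $\|QZ\|\ge F/C$ for large $k$. Moreover,
$$\|Q\zeta\|^2=\tfrac12\|QZ\|^2+\tfrac12\operatorname{Re}\big(\bar E^2(QZ)^TQZ\big)+O(F^2/\nu^2).$$
By integration by parts and (11), the integral of the middle term over $[0,\sigma_*]$ is $O(\mu F(\sigma_*)^2+\mu\int F^2)$. This is $O(\mu\int F^2)$ because $\sigma_*\ge1$. Consequently, (5) and (7) give
$$\alpha_{\mathsf o}(\sigma_*)-1\ge\frac1{C\nu}\int_0^{\sigma_*}\|Q\zeta\|^2d\sigma\ge\frac1{C\nu}\int_0^{\sigma_*}F^2d\sigma\ge\frac dC.\qquad∎$$

### D. Choice of the Frequency

Let $C_*$ be a constant valid in Lemmas 3, 4, and 6, and take $C_0>C_*$ sufficiently large. If $g\ge C_0\delta$, then Lemma 3 gives $D\ge C_0\delta/C_*>\delta$. This proves (b), and it lets us assume $g\le1$ in (a).

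If $\delta k<1/C_*$, take $\nu=10$ and apply Lemma 4. Otherwise $\delta K\ge C_0\delta k>1$, so that $m>1$ and $K=\delta^{2\gamma-1}c_1^{-\gamma}$.

If $m=\infty$, take $\nu=k/\epsilon_0$. Lemma 6 gives $D\ge1/C_*>\delta$, and $\nu\le c_1^{-1/2}/(C_0\epsilon_0)$.

If $m<\infty$, let $C'=C_*\max\{2,\epsilon_0^{2-2m}\}$, define $\epsilon$ by $\epsilon^{2-2m}=C'\delta k$, and take $\nu=k/\epsilon$. Then $\epsilon\le\epsilon_0$, and $C'\delta\le b$ for large $C_0$. Lemma 6 gives $D\ge2\delta$. Since $K^{2m-1}=\delta^{-1}c_1^{1-m}$,
$$\nu^{2m-2}=C'\delta k^{2m-1}\le C'C_0^{1-2m}c_1^{1-m}.$$

In every case $\nu$ does not depend on $g$, and it satisfies (4) when $C_0$ is large. This proves Theorem 1. ∎

## IV. Proof of Theorem 2

In this section $C$ and $O(\cdot)$ may depend on the data listed in Theorem 2, but not on $\delta$, $c_1$, $k$, or $g$. Put
$$\omega=c_1^{-1/2}\ge1,\qquad\kappa=1+\omega/k.$$

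### A. Analytical Framework

Let $2\lambda_*$ be the least real part of a nonzero eigenvalue of $\mathcal L$. We choose $R\in\mathbb R^{(N-1)\times N}$ with kernel spanned by $1_N$, define $J$ by $R\mathcal L=JR$, and arrange that
$$
J+J^T\ge2\lambda_*I,\qquad\|R\|+\|J\|\le C,\qquad\|Qx\|\le CA\|Rx\|\quad\forall x, \tag{14}
$$
for a number $A\ge1$.

If $m=\infty$, a Lyapunov equation provides such an $R$ with $A=1$.

If $m<\infty$, take the left Jordan chains $\ell_n^T\mathcal L=\lambda\ell_n^T+\ell_{n-1}^T$, $\ell_0=0$, of the nonzero eigenvalues, and let the rows of $R$ be $\epsilon^{n-1}\ell_n^T$. Here $\epsilon=\epsilon_1/\kappa$, and the small constant $\epsilon_1$ is fixed below. Then $J=\Lambda+\epsilon U$, where $\Lambda\ge2\lambda_*I$ is diagonal, $\|U\|\le1$, and $U=0$ if $m=1$. For small $\epsilon_1$, (14) holds with $A=\epsilon^{1-m}$ and with $C$ independent of $\epsilon$. Also $v^T\Lambda Jv\ge3\lambda_*^2\|v\|^2$ for all $v$.

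Define
$$\varphi=\psi(\chi_{\mathsf o},t),\quad\Delta_i=\psi(x_i,t)-\varphi,\quad v=kRx,\quad w=(R\otimes I_p)\theta,\quad y=(I\otimes\varphi)w.$$
Then (1) reads
$$
\begin{aligned}
\dot v/k&=-Jv+y+r,&\qquad\dot w&=-g(I\otimes\varphi^T)Jv+q,\\
\dot\chi_{\mathsf o}&=\varphi\vartheta_{\mathsf o}+r_{\mathsf o},&\dot\vartheta_{\mathsf o}&=g\textstyle\sum_i\pi_i\Delta_i^Tu_i,
\end{aligned}\tag{15}
$$
where $r=R\operatorname{col}(\Delta_i\theta_i)$, $r_{\mathsf o}=\sum_i\pi_i\Delta_i\theta_i$, and $q=g(R\otimes I_p)\operatorname{col}(\Delta_i^Tu_i)$. As long as $\vartheta_{\mathsf o}\in\Theta$, Assumptions 2 and 3 give
$$
|s(t)|\le C,\qquad|\chi_{\mathsf o}(t)-s(t)|\le\int_0^te^{-c(t-t')}|r_{\mathsf o}(t')|\,dt'. \tag{16}
$$

### B. For the Interval $0\le t\le t_0:=1/\sqrt k$

The matrix $e^{-k\mathcal Lt}$ is row stochastic, and $\|Qe^{-k\mathcal Lt}\|\le Ce^{-\lambda_*kt}$. So, while $|x_i|\le M_x+1$ and $\|\theta_i\|\le M_\theta+1$,
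$$
|x_i(t)|\le M_x+Ct,\quad\|Qx(t)\|\le C\Big(e^{-\lambda_*kt}+\frac1k\Big),\quad\int_0^t\|\dot\theta\|\le Cg,\quad\int_0^t|r_{\mathsf o}|\le\frac Ck. \tag{17}
$$
For large $C_1$, these bounds therefore persist until $t_0$. With $H=\|v\|+\|w\|$, they give
$$
\int_0^{t_0}\|\dot\vartheta_{\mathsf o}\|\le\frac\delta4,\qquad|x_i(t_0)-s(t_0)|\le\frac Ck\le\frac\delta2,\qquad H(t_0)\le C. \tag{18}
$$

### C. For the Interval $t_0\le t<T$

Let $M\ge1$ be a constant exceeding the bound on $H(t_0)$, to be fixed later. Let $[t_0,T)$ be the largest interval on which
$$
\int_0^t\|\dot\vartheta_{\mathsf o}\|<\delta,\qquad\max_i|x_i-s|<\delta,\qquad H<M. \tag{19}
$$
Put $\eta=A^2M^2/k$. In this subsection we assume that $\eta$ and $g$, and also $\omega/k$ if $m=\infty$, are below a small constant. That constant and all the constants $C$ in this subsection are independent of $M$ and $\epsilon_1$.

By (14), (16), and (19), we have $\|\Delta_i\|\le CA\|v\|/k$, $\|u\|\le CA\|v\|$, and $\|\theta_i\|\le CAM$. Hence
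$$
\|r\|+|r_{\mathsf o}|\le\frac{C\eta\|v\|}M,\qquad\|q\|+\|\dot\vartheta_{\mathsf o}\|\le\frac{Cg\eta\|v\|^2}{M^2}. \tag{20}
$$
In particular, $\|\varphi\|+\|\dot\varphi\|\le C$ and $\|\dot w\|\le C\|v\|$.

Fix $t_0\le t_1\le t_2<T$. Let $\|\cdot\|_2$ be the $L^2$ norm on $[t_1,t_2]$, and let $S$ be the maximum of $H$ there. From (14), (15), and (20), $\frac d{dt}\|v\|\le-\frac12k\lambda_*\|v\|+k\|y\|$. Therefore
$$
S\le C\Big(H(t_1)+\max_{[t_1,t_2]}\|w\|\Big),\qquad\|v\|_2\le C(\|y\|_2+S). \tag{21}
$$

Persistent excitation enters only through the next lemma.

**Lemma 7.** *Under Assumption 4, $\ \|w\|_2+\|\dot y\|_2\le C\omega\,(\|y\|_2+\|v\|_2+S)$.*

*Proof.* Let $\tau_n=t_1+n\tau$, and consider the windows $I_n=[\tau_n,\tau_{n+1}]$ contained in $[t_1,t_2]$. Let $\hat s_n$ be the solution given by Assumption 4 for $\theta^*=\vartheta_{\mathsf o}(\tau_n)\in\Theta$. By contraction, $|\hat s_n|\le C$ and
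$$|\chi_{\mathsf o}(t)-\hat s_n(t)|\le2M_xe^{-ct}+\int_0^te^{-c(t-t')}\big(C\|\vartheta_{\mathsf o}(t')-\vartheta_{\mathsf o}(\tau_n)\|+|r_{\mathsf o}(t')|\big)dt'.$$
For $t\in I_n$, splitting the integral at $\tau_n$ and using Fubini's theorem gives
$$\int_0^te^{-c(t-t')}\|\vartheta_{\mathsf o}(t')-\vartheta_{\mathsf o}(\tau_n)\|\,dt'\le\Big(\frac1c+\tau e^{c\tau}\Big)\int_0^te^{-c(t-t')}\|\dot\vartheta_{\mathsf o}(t')\|\,dt'.$$
Thus $|\chi_{\mathsf o}-\hat s_n|\le Cz$ on $I_n$, where
$$z(t)=e^{-ct}+\int_0^te^{-c(t-t')}\big(\|\dot\vartheta_{\mathsf o}\|+|r_{\mathsf o}|\big)dt'$$
does not depend on $n$. On $[0,T)$ we have $\int\|\dot\vartheta_{\mathsf o}\|\le1$ and $|r_{\mathsf o}|\le C$. Young's convolution inequality gives $\|z\|_2\le C+C\|r_{\mathsf o}\|_2$. By (20) and $S\le M$, it follows that $S\|z\|_2\le C(S+\|v\|_2)$.

On $I_n$, the vector $(I\otimes\psi(\hat s_n,t))w(\tau_n)$ differs from $y(t)$ by at most $CSz(t)+C\int_{I_n}\|\dot w\|$. Assumption 4 therefore yields
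$$c_1\|w(\tau_n)\|^2\le C\int_{I_n}\big(\|y\|^2+\|v\|^2+S^2z^2\big).$$
Also $\int_{I_n}\|w\|^2\le C\|w(\tau_n)\|^2+C\int_{I_n}\|v\|^2$. Sum over $n$, and bound the integral of $\|w\|^2$ over the last incomplete window by $\tau S^2$. This proves the claim for $w$. The claim for $\dot y$ follows from $\|\dot y\|\le C(\|w\|+\|v\|)$. ∎

Next, (15) and (20) give
$$\frac d{dt}\frac{\|w\|^2}{2g}=-y^TJv+O(\eta\|v\|^2), \tag{22}$$
$$\frac d{dt}\frac{y^Tv}k=\|y\|^2-y^TJv+\frac{\dot y^Tv}k+O(\eta\|y\|\|v\|). \tag{23}$$
Integrating (23) and using Lemma 7, we get $\|y\|_2^2\le CS^2+C\kappa(\|y\|_2+\|v\|_2+S)\|v\|_2$. Hence
$$\|y\|_2\le C(\kappa\|v\|_2+S). \tag{24}$$

We claim that
$$\|w(t_2)\|^2+\frac gC\|v\|_2^2\le\|w(t_1)\|^2+CgS^2. \tag{25}$$

If $m<\infty$, then (15), (22), and $J=\Lambda+\epsilon U$ give
$$\frac d{dt}\Big(\frac{\|w\|^2}{2g}+\frac{v^T\Lambda v}{2k}\Big)\le-2\lambda_*^2\|v\|^2-\epsilon\,y^TUv.$$
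For $m=1$ the last term vanishes, and (25) follows without Assumption 4. For $m>1$, (24) and $\epsilon\kappa=\epsilon_1$ bound the integral of that term by $C\epsilon_1(\|v\|_2^2+S^2)$. Fix $\epsilon_1$ so that this coefficient $C\epsilon_1$ is at most $\lambda_*^2$. Then (25) follows.

If $m=\infty$, subtract (23) from (22) and integrate. By Lemma 7 and (21),
$$\frac{\|w(t_2)\|^2-\|w(t_1)\|^2}{2g}+\|y\|_2^2\le CS^2+C\Big(\frac\omega k+\eta\Big)\big(\|y\|_2^2+S^2\big).$$
Absorb the term in $\|y\|_2^2$ on the right, and use (21) again, to obtain (25).

Inequality (25) also holds with any $t\in[t_1,t_2]$ in place of $t_2$. With (21), it gives $S^2\le CH(t_1)^2+CgS^2$. Since $g$ is small,
$$S\le CH(t_1),\qquad g\|v\|_2^2\le CH(t_1)^2. \tag{26}$$

### D. Completion of the Proof

By (18) and (26), $H$ is bounded on $[t_0,T)$ by a constant independent of $M$. Fix $M$ to be at least twice that constant.

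It remains to choose $C_1$. If $1<m<\infty$, then $k\ge C_1K$ implies
$$\frac{A^2}k\le C\Big(\frac1k+\frac{\omega^{2m-2}}{k^{2m-1}}\Big)\le\frac{C\delta}{C_1}.$$
If $m=1$ or $m=\infty$, then $A^2/k=1/k\le\delta/C_1$, and for $m=\infty$ also $\omega/k\le1/C_1$. Thus $\eta\le C\delta/C_1$, and all the smallness conditions above hold for large $C_1$.

By (16), (17), (18), (20), and (26), on $[t_0,T)$ we have
$$\int_0^t\|\dot\vartheta_{\mathsf o}\|\le\frac\delta4+C\eta\le\frac\delta2,\qquad|x_i-s|\le\frac Ck+C\eta\le\frac\delta2,\qquad H\le\frac M2.$$
The solution is bounded and every condition in (19) holds with a margin, so $T=\infty$. This proves (i) and (ii). Since $v$ is square integrable and has a bounded derivative, $v\to0$. Then $x_i-s\to0$ by (14), (16), and (20). For $m=1$, none of this used Assumption 4.

Under Assumption 4, Lemma 7, (24), and (26) give $\|H\|_2^2\le C\omega^2\kappa^2H(t_1)^2/g$. By (26), we also have $H(t_2)\le CH(t)$ for $t\in[t_1,t_2]$. Hence
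$$(t_2-t_1)H(t_2)^2\le C\omega^2\kappa^2H(t_1)^2/g.$$
So $H$ is halved over every interval of length $C\omega^2\kappa^2/g$, and it decays exponentially with rate at least
$$\frac g{C\omega^2\kappa^2}\ge\frac{g\,c_1\min\{1,k^2c_1\}}C.$$
Enlarge $C$ so that this rate is below $c$. By (14), (16), and (20), the errors $x_i-s$ and $\theta_i-\vartheta_{\mathsf o}$ decay at the same rate. Finally, $\dot\theta_i$ decays exponentially, so $\theta_i$ has a limit. ∎

## V. Examples

Consider a directed ring of three agents in which one link has weight $a>0$:
$$\mathcal L=\begin{bmatrix}1&-1&0\\0&1&-1\\-a&0&a\end{bmatrix}.$$
The nonzero eigenvalues solve $\lambda^2-(2+a)\lambda+1+2a=0$, whose discriminant is $a(a-4)$. At $a=4$ the eigenvalue $3$ is double, and $\mathcal L-3I$ has rank two. For fixed small $\delta$, as $c_1\to0$, we obtain:

| weight | $m$ | order of $k^*$ |
|---|---|---|
| $a<4$ | $\infty$ | $c_1^{-1/2}$ |
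| $a=4$ | $2$ | $\delta^{-1/3}c_1^{-1/3}$ |
| $a>4$ | $1$ | $\delta^{-1}$ |

Jordan blocks do not require finely tuned weights. With unit weights, let agent $1$ listen to agent $2$, agent $N$ to agent $1$, and every other agent $i$ to agents $1$ and $i+1$. This is the graph of the winning-streak Markov chain [11]. We have $(\mathcal Lx)_i=2x_i-x_1-x_{\min\{i+1,N\}}$. With $e_i=x_i-x_{i+1}$ and $e_N=0$,
$$(\mathcal Lx)_i-(\mathcal Lx)_{i+1}=2e_i-e_{i+1},\qquad i<N.$$
So the eigenvalue $2$ has a single Jordan block of size $N-1$, and $\gamma=(N-2)/(2N-3)$. Every finite $m$ thus occurs on an unweighted, strongly connected graph in which each agent listens to at most two others.

The complete graph with weights $2/N$ has the same eigenvalues, but its exponent is $0$. Both graphs are optimally synchronizable in the sense of Nishikawa and Motter [10], since all their nonzero eigenvalues coincide. Linear stability does not separate them either. For $\psi_\nu$ and any real spectrum, the disagreement dynamics linearized about a consensus solution with parameter $[\alpha^*,\beta^*]^T\in\Theta$ is a cascade of systems
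$$\dot e=-(\alpha^*+k\lambda)e+\varphi w,\qquad\dot w=-gk\lambda\,\varphi^Te,\qquad\lambda>0.$$
Here $\varphi$ is persistently exciting, and $\varphi$ and $\dot\varphi$ are bounded. Such systems are exponentially stable for all $k,g>0$ [9].

Finally, agent-dependent coupling gains $kd_i$ can remove the dependence on $c_1$ on any strongly connected graph. They replace $\mathcal L$ by $\operatorname{diag}(d_i)\mathcal L$, and the argument of Fisher and Fuller [12] makes the eigenvalues of this matrix real and distinct. Suppose that its leading block of order $n<N$ has real and distinct eigenvalues. They are nonzero, because the proper principal minors of $\mathcal L$ are positive. For $d_{n+1}=0$, the next leading block has these eigenvalues together with zero, and they remain real and distinct for small $d_{n+1}>0$. By induction we reach $m=1$. The price is that the weights of the blended dynamics become proportional to $\pi_i/d_i$, so the group preserves a different average.

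## VI. Conclusion

For the adaptation law (1) on a strongly connected graph, we have found the order of the worst-case coupling gain needed to preserve the mean parameter. Weak excitation costs no additional coupling exactly when the Laplacian is diagonalizable over the reals. Otherwise it costs a power of the excitation level, and slower adaptation does not avoid this cost. For rooted graphs that are not strongly connected we have proved only the upper bound, and the exact threshold there remains open.

## Appendix: Proof of Lemma 4

By Lemma 3, we may assume that $g$ is below a small constant. For $k\ge C$, Section IV then applies to $\psi_{10}$ with the data (3), $\delta=1/2$, and $c_1=1/400$. In this case $A$, $\kappa$, $S$, and $\eta$ are at most $C$.

Take $x(0)=0$, $\alpha(0)=1_N$, and a unit vector $\beta(0)$ with $\pi^T\beta(0)=0$. By (14), $\|w(0)\|\ge1/C$, and by (17), $\|w(t_0)\|\ge1/C$ for small $g$. Integrate (22) over $[t_0,\infty)$. Since $w\to0$, (24) gives
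$$\frac1{Cg}\le C\big(\|y\|_2\|v\|_2+\|v\|_2^2\big)\le C\big(\|v\|_2^2+1\big).$$
Thus $g\|v\|_2^2\ge1/C$ for small $g$. As $\|v\|=k\|RQx\|\le Ck\|Qx\|$, (5) yields
$$D\ge\frac{g\|v\|_2^2}{Ck}\ge\frac1{Ck}.\qquad∎$$

## References

[1] H. Shim, J. G. Lee, and B. D. O. Anderson, "Adaptation of parameters in heterogeneous multi-agent systems," arXiv:2509.00801, 2025.

[2] J. Kim, J. Yang, H. Shim, J.-S. Kim, and J. H. Seo, "Robustness of synchronization of heterogeneous agents by strong coupling and a large number of agents," *IEEE Trans. Automatic Control*, vol. 61, no. 10, pp. 3096–3102, 2016.

[3] J. G. Lee and H. Shim, "A tool for analysis and synthesis of heterogeneous multi-agent systems under rank-deficient coupling," *Automatica*, vol. 117, 108952, 2020.

[4] W. Wang and J.-J. E. Slotine, "Adaptive synchronization in coupled dynamic networks," arXiv:nlin/0403030, 2004.

[5] I. H. Imran, Z. Chen, L. Zhu, and M. Fu, "A distributed adaptive scheme for multi-agent systems," arXiv:1904.11137, 2019.

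[6] C. E. Rohrs, L. Valavani, M. Athans, and G. Stein, "Robustness of continuous-time adaptive control algorithms in the presence of unmodeled dynamics," *IEEE Trans. Automatic Control*, vol. 30, no. 9, pp. 881–889, 1985.

[7] P. Kokotović, B. Riedle, and L. Praly, "On a stability criterion for continuous slow adaptation," *Systems & Control Letters*, vol. 6, pp. 7–14, 1985.

[8] L. N. Trefethen, A. E. Trefethen, S. C. Reddy, and T. A. Driscoll, "Hydrodynamic stability without eigenvalues," *Science*, vol. 261, pp. 578–584, 1993.

[9] B. D. O. Anderson, "Exponential stability of linear equations arising in adaptive identification," *IEEE Trans. Automatic Control*, vol. 22, pp. 83–88, 1977.

[10] T. Nishikawa and A. E. Motter, "Synchronization is optimal in nondiagonalizable networks," *Physical Review E*, vol. 73, 065106, 2006.

[11] D. A. Levin, Y. Peres, and E. L. Wilmer, *Markov Chains and Mixing Times*. American Mathematical Society, 2009.

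[12] M. E. Fisher and A. T. Fuller, "On the stabilization of matrices and the convergence of linear iterative processes," *Proc. Cambridge Philosophical Society*, vol. 54, pp. 417–425, 1958.
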